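# A Tight (1−1/e−ε)-Approximation for Coverage with Solar-Powered Sensors under Markov Weather

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study adaptive activation of solar-powered sensors that have different batteries, may be activated when partially charged, and harvest random amounts of energy under a common weather. The weather is an observed finite-state Markov chain that can be sampled. Harvests do not depend on the schedule, an active slot costs one unit of energy, and the coverage utility is any monotone submodular function given by value queries. For every fixed $\varepsilon>0$, we give a policy that earns at least $1-1/e-\varepsilon$ times the expected utility of the optimal adaptive policy. Its running time is polynomial in the numbers of sensors, time-slots and weather states. No better constant is possible with polynomially many value queries. The result also holds for weather-dependent utilities, provided that the value of one activation is polynomially bounded relative to the optimum.**

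***Index Terms*—Wireless sensor networks, energy harvesting, submodular coverage, Markov weather, approximation algorithms.**

## I. Introduction

A solar-powered network must decide, slot after slot, which sensors to switch on and which should save their energy. Tang et al. [1] formulated this problem for a general submodular coverage utility and gave a $1/2$-approximation. They assumed identical sensors, a known and constant charging speed, and activation only from a full battery. They left open the treatment of partially recharged sensors, heterogeneous sensors and random charging. This paper treats the three together.

Common weather: Randomness that is independent across sensors tends to average out, but a cloudy spell drains all batteries at once. The value of the energy stored in one sensor then depends on the levels of all the others, and these levels record the history of the weather. Even a small weather chain therefore leads to a dynamic program with exponentially many states.

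Benchmark: The best schedule in hindsight can exceed every causal policy by an unbounded factor (Section III). We therefore compare with the optimal causal policy, which knows the weather model and has unlimited computing power.

Our contributions are the following.

1) *Tight activation scheduling:* For observed Markov weather and every fixed $\varepsilon$, we achieve the ratio $1-1/e-\varepsilon$ in polynomial time (Theorem 5.4, under the assumptions of Section II). Capacities and harvests may be arbitrary real numbers, with capacities at least one. The ratio is optimal in the value-query model. To our knowledge, no constant ratio was previously known in this generality.

2) *Allocation under Markov arrivals:* With zero harvest, our model is online allocation of goods to agents with Markov-modulated submodular valuations. We obtain $1-1/e-\varepsilon$ here too, when values are polynomially bounded relative to the optimum (Theorem 4.8). The closest previous ratios are $1/2$ for Markov arrivals with single-resource products [7], and $1/2+\Omega(1)$ for independent submodular agents [12].

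3) *Method:* We first compute a *reserve plan* that ignores battery levels, so that it depends on the history only through the current weather state. A small share of the energy realizes almost all of its value. On top of this plan, the remaining marginal utilities are bounded by martingales whose total expectation is $O_\varepsilon(\mathrm{OPT})$. This bound lets a hill-climbing scheme handle the full dependence on history with only a constant depth of nested simulation.

The exponent of the running time grows quickly as $\varepsilon$ decreases. Our result determines the achievable ratio, and we make no claim of practical efficiency.

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ L,\ W$ | Number of sensors, number of slots, set of weather states |
| $B_v,\ h_v(t)$ | Capacity of sensor $v$ and its harvest at slot $t$ |
| $z[s,t]$ | $\sum_{r=s}^t z(r)$ |
| $h_v(s,t]$ | $\sum_{r=s+1}^t h_v(r)$ |
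| $\mathrm{cap}_v(s,t)$ | $\lfloor B_v+h_v(s,t]\rfloor$ |
| $U_t$ | Utility function at slot $t$ |
| $\mathrm{OPT}$ | Expected utility of the optimal causal policy |

## II. Problem Formulation

### A. Network and Weather Model

There are $n$ sensors and $L$ slots. At the start of slot $t$ the scheduler observes
$$o_t=(\omega_t,\ h(t),\ U_t).$$
Here $\omega_t\in W$ is the weather state, $h(t)\in\mathbb R_{\ge0}^n$ is the energy collected since the previous decision, and $U_t$ is the current utility.

Given the past, the law of $o_t$ depends only on $t$ and $\omega_{t-1}$, with $\omega_0$ fixed. We can draw samples from each of these laws. The components of $o_t$ may be correlated arbitrarily, so day and night, shading and local noise are all allowed.

### B. Recharging and Discharging Model

Sensor $v$ has capacity $B_v\ge1$ and starts full. Let $a_v(t)\in\{0,1\}$ indicate activation. The battery level satisfies
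$$\beta_v(1)=B_v,\qquad \beta_v(t+1)=\min\{B_v,\ \beta_v(t)-a_v(t)+h_v(t+1)\},$$
and we require $a_v(t)\le\beta_v(t)$. Unrolling the recursion shows that a schedule is feasible exactly when
$$a_v[s,t]\le \mathrm{cap}_v(s,t)\qquad\text{for all } s\le t. \tag{1}$$
Truncating $B_v$ at $L$, and then $h_v(t)$ at $B_v$, does not change the feasible schedules. We assume that this has been done.

Both regimes of [1], with charging period $T$, are special cases. The choice $B_v=1$, $h_v\equiv1/T$ allows one activation in any $T$ consecutive slots. The choice $B_v=2-2/T$, $h_v\equiv1-1/T$ allows $T-1$.

### C. Utility Functions

Each $U_t$ is a non-decreasing submodular function on sets of sensors, with $U_t(\emptyset)=0$. It is accessed by value queries. We assume a scaling and a known $\Lambda$ such that
$$\mathrm{OPT}\ge1,\qquad U_t(\{v\})\le\Lambda .$$
For a fixed utility $U$, as in [1], this is no restriction: scale so that $\max_vU(\{v\})=1$ and take $\Lambda=1$.

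### D. Problem Statement

A policy chooses the active set $S_t$ from $o_1,\dots,o_t$ and its own random bits, subject to (1). It seeks to maximize $\mathbb E\sum_tU_t(S_t)$. We put $N=n+L+|W|+\Lambda$. Samples, value queries and operations on real numbers have unit cost.

## III. Hardness of the Problem

The first limit is known.

*Theorem 3.1 (Mirrokni, Schapira and Vondrák [5]):* Fix $T\ge2$ and $\alpha>0$. Approximating submodular welfare with $T$ players within $1-(1-1/T)^T+\alpha$ requires exponentially many value queries. This holds for randomized algorithms and for identical utilities.

Our problem with $L=T$, unit batteries, no harvest and a fixed $U$ is exactly this problem. Letting $T$ grow rules out every constant above $1-1/e$.

The second limit explains our choice of benchmark.

*Proposition 3.2:* With unit batteries, $U(S)=\sqrt{|S|}$ and $n$ weather states, the expected optimum in hindsight can be $\Omega(\sqrt{\log n})\cdot\mathrm{OPT}$.

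*Proof:* Let $n=4^J$ and $L=n^2$. Divide time into independent spells of length $\lambda\in\{1,4,\dots,4^J\}$, with $\Pr(\lambda\ge4^j)=2^{-j}$. All batteries are refilled in the first slot of a spell, and nothing is harvested in its other slots. The weather state is the age of the spell.

During a spell, a policy learns only that the spell continues. Given the past and its random bits, it thus activates predetermined numbers $x_1,x_2,\dots$ of sensors, with sum at most $n$. Since $\Pr(\lambda\ge t)\le t^{-1/2}$, it earns at most $\sum_{t\le n}\sqrt{x_t/t}\le\sqrt{n(1+\ln n)}$ in expectation.

Knowing $\lambda$, one earns $\sqrt{n\lambda}\le n$, whose mean is at least $J\sqrt n/2$. At least $n$ spells begin, and only the last can be cut short. Wald's identity gives the claim. ∎

## IV. Scheduling Scheme

Fix $\varepsilon\le1/10$. We develop the scheme in general and complete it here for integer capacities and harvests. Section V removes that restriction.

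### A. Plans, Estimates and Items

**Plans.** For $x\in\mathbb R_{\ge0}^n$, let $S(x)$ contain each $v$ independently with probability $1-e^{-x_v}$. Define
$$G_t(x)=\mathbb E\,U_t(S(x)),\qquad w_v^t(x)=\mathbb E\big[U_t(S(x)\cup\{v\})-U_t(S(x))\big],$$
where the expectations are over $S(x)$ only. We use three standard facts.

- The marginal $w_v^t=\partial G_t/\partial x_v$ is non-increasing in $x$.
- Adding $\delta$ to $x_v$ raises $G_t$ by $(1-e^{-\delta})w_v^t(x)$.
- For every set $S$,
$$U_t(S)\le G_t(x)+\sum_{v\in S}w_v^t(x). \tag{2}$$

A *plan* is a causally computed sequence $x(t)\in\mathbb R_{\ge0}^n$. Its value is $\mathrm{Val}(x)=\mathbb E\sum_tG_t(x(t))$. It *uses share $\alpha$* if $x_v[s,t]\le\alpha\,\mathrm{cap}_v(s,t)$ always holds.

*Lemma 4.1:* A causal sequence $z_v(t)\in[0,1]$ satisfying (1) can be rounded causally to a feasible schedule. Given $z$ and the observations, sensors are then active at slot $t$ independently, with probabilities $z_v(t)$. Consequently, a plan of share $1$ yields a policy of expected utility $\mathrm{Val}(x)$.

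*Proof:* Use systematic sampling [18]. Draw independent uniform offsets $u_v\in[0,1)$, and activate $v$ whenever $\lfloor u_v+z_v[1,t]\rfloor$ increases. The interval $[s,t]$ receives at most $\lceil z_v[s,t]\rceil\le\mathrm{cap}_v(s,t)$ activations. For a plan, take $z_v=1-e^{-x_v}\le x_v$. ∎

**Estimates.** The scheme is a stack of *layers*. When $o_t$ arrives, the layers process slot $t$ from the bottom up. Let $\mathcal F_t$ contain the observations and all random bits drawn through slot $t$, except the offsets of the final rounding. Randomness used in preprocessing, or by a comparison policy, belongs to $\mathcal F_0$. From now on, "causal" means adapted to $(\mathcal F_t)$.

A layer may estimate a marginal by sampling sets. It may also request a *forecast* of $\mathbb E[X\mid\mathcal F_t]$, where $X$ is computed from a complete run of the *lower* layers. To obtain it, the layer samples future observations and continues the lower layers on them.

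*Lemma 4.2:* Suppose there are $d$ layers, and let $P\ge\max\{N,d,1/\varepsilon\}$. Suppose each layer uses at most $P$ operations and estimates per slot, and each sampled variable has range at most $P$ times its tolerance. Then the scheme runs in time $P^{O(d)}$. Its expected utility is within $\varepsilon$ of an idealized scheme in which every estimate meets its tolerance.

The proof is in the Appendix. We analyze the idealized scheme. Feasibility will never depend on the accuracy of an estimate.

**Items.** We divide the energy of each sensor into pieces that can be scheduled separately. An *item system with parameters $K,\kappa$* gives each sensor at most $2L^2$ items.

Each item $i$ has a family of *admissible* sets of slots. The family is closed under subsets, its sets have size at most $K$, and admissibility of $A$ is known at slot $\max A$. Slot $t$ is *open* for $i$ if $\{t\}$ is admissible. Let $\sigma_i$ be the first open slot, or $\infty$ if there is none. We require four properties.

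- **(P1)** For any choice of admissible sets $A_i$ for the items of $v$, we have $\sum_i|A_i\cap[s,t]|\le\mathrm{cap}_v(s,t)$.
- **(P2)** There is a causal choice of admissible sets $A_i^*$ with $\mathbb E\sum_tU_t(S_t^*)\ge(1-\varepsilon)\mathrm{OPT}$. Here $S_t^*$ consists of the sensors owning an item with $t\in A_i^*$.
- **(P3)** If $t$ is open for an item $i$ of $v$, then $h_v(\sigma_i,t]\le\kappa B_v$. If $h_v(s,t]\le B_v$, then at most $3B_v$ items of $v$ have $\sigma_i\in[s,t]$.
- **(P4)** Suppose the increasing tuples $(t_1,\dots,t_j,u_1,\dots,u_l)$ and $(s_1,\dots,s_j)$ are admissible, and $s_a\le t_a$ for all $a$. Then $(s_1,\dots,s_j,u_1,\dots,u_l)$ is admissible.

*Lemma 4.3:* If all capacities and harvests are integers, there is an item system with $K=\kappa=1$.

*Proof:* Fix a sensor and drop its index. Put $Q(t)=B+h(1,t]\le L^2$ and $Q(0)=0$. Item $k$ is the $k$-th quantum of energy. It is open at $t$ when $Q(t)-B<k\le Q(t)$.

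At most $B+Q(t)-Q(s)$ items are open somewhere in $[s,t]$, which proves (P1).

For (P2), run the optimal policy, always spending or discarding the oldest stored quantum. The stored quanta are then the most recent $\beta(t)\le B$ ones, so they are open.

For (P3), an open slot $t$ satisfies $Q(t)-Q(\sigma_i)<B$. An item can first open only when it arrives, and $Q(t)-Q(s-1)\le2B$ whenever $h(s,t]\le B$. Property (P4) is trivial. ∎

### B. The Reserve Plan

Put $b_v=\lfloor B_v\rfloor$, $q=\varepsilon^2/8$ and $\gamma=\varepsilon/(nL^2)$. The bottom layer runs Algorithm 1, which records a count $c_v(t)$ and a gain $g_v(t)$ for each sensor. Its prices are the expected future gains of the algorithm itself, discounted as the battery refills:
$$Z_v(t,\omega)=\mathbb E\Big[\sum_{s>t}g_v(s)\,e^{-h_v(t,s]/B_v}\ \Big|\ \omega_t=\omega\Big]. \tag{3}$$

---
**Algorithm 1** Reserve Plan

*Preprocessing:* For $t=L,\dots,1$ and all $v,\omega$, simulate the rule below on slots $t+1,\dots,L$, starting from state $\omega$. Store an estimate with $Z_v(t,\omega)\le\hat Z_v(t,\omega)\le Z_v(t,\omega)+\gamma$.

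*Rule at slot $t$:* Set $\bar y(t)$, $c(t)$ and $g(t)$ to zero. For $v=1,\dots,n$, repeat the following at most $b_v$ times.

1. Obtain $\hat w$ with $w_v^t(\bar y(t))-\gamma\le\hat w\le w_v^t(\bar y(t))$.
2. If $\hat w<\hat Z_v(t,\omega_t)/b_v$, go to the next sensor.
3. Otherwise add $q$ to $\bar y_v(t)$, add $1$ to $c_v(t)$, and add $\hat w$ to $g_v(t)$.
---

The definition is not circular, because (3) involves only later slots. The rule uses only $o_t$, the table and fresh random bits. Hence, by the Markov property, conditioning on all of $\mathcal F_t$ in (3) gives the same value $Z_v(t,\omega_t)$.

The plan $\bar y$ may be far from feasible. Define the *load*
$$D_v(t)=\sum_{s<t}c_v(s)\,e^{-h_v(s,t]/B_v}.$$
Let $y_v(t)=\bar y_v(t)$ if $D_v(t)\le b_v/\varepsilon$, and let $y_v(t)=0$ otherwise. Write $q'=1-e^{-q}$ and $\Gamma=q'\,\mathbb E\sum_{v,t}g_v(t)$.

*Lemma 4.4:* The plan $y$ uses share $\varepsilon$. Moreover, $\Gamma\le2\,\mathrm{OPT}$ and $\mathrm{Val}(\bar y)-\mathrm{Val}(y)\le3\varepsilon\,\mathrm{OPT}$.

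*Proof:* Fix $v$ and $[s,t]$. Group the slots $r\in[s,t]$ with $y_v(r)>0$ according to $\lfloor h_v(s,r]/B_v\rfloor$. There are at most $1+h_v(s,t]/B_v$ groups. If $r$ is the last slot of a group, the total count of that group is at most $eD_v(r)+c_v(r)\le4b_v/\varepsilon$. Thus
$$y_v[s,t]\le\frac{4q}{\varepsilon}\big(B_v+h_v(s,t]\big)\le\varepsilon\,\mathrm{cap}_v(s,t).$$

Every increment at slot $s$ has $\hat w\ge Z_v(s,\omega_s)/b_v$. Therefore $c_v(s)Z_v(s,\omega_s)\le b_vg_v(s)$. Exchanging the order of summation and conditioning on $\mathcal F_s$ gives
$$\mathbb E\sum_tg_v(t)D_v(t)=\mathbb E\sum_sc_v(s)Z_v(s,\omega_s)\le b_v\,\mathbb E\sum_sg_v(s). \tag{4}$$
So the slots with $D_v(t)>b_v/\varepsilon$ carry at most an $\varepsilon$ fraction of the expected gain of $v$.

When sensor $v$ is processed, $G_t$ rises by an amount between $q'g_v(t)$ and $q'(g_v(t)+\gamma b_v)$. Deleting the increments of other sensors can only enlarge this rise. It follows that
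$$\mathrm{Val}(y)\ge(1-\varepsilon)\Gamma,\qquad \mathrm{Val}(\bar y)-\mathrm{Val}(y)\le\varepsilon\Gamma+\gamma nL^2 .$$
Lemma 4.1 gives $\mathrm{Val}(y)\le\mathrm{OPT}$. Together with $\mathrm{OPT}\ge1$, this proves both bounds. ∎

We will compute marginals on top of $\bar y$, although only $y$ is executed. The next lemma is the reason. For an item $i$ of sensor $v$, define
$$Y_i=2\gamma+\frac{e^\kappa}{b_v}\sum_{s\ge\sigma_i}g_v(s)\,e^{-h_v(\sigma_i,s]/B_v}.$$

*Lemma 4.5:* If $t$ is open for $i$, then $w_v^t(\bar y(t))\le\mathbb E[Y_i\mid\mathcal F_t]$. Moreover, $\sum_i\mathbb EY_i\le C\cdot\mathrm{OPT}$, where $C=321e^\kappa/\varepsilon^2$.

*Proof:* By (P3) and (3),
$$\mathbb E[Y_i\mid\mathcal F_t]\ge2\gamma+\frac{g_v(t)+Z_v(t,\omega_t)}{b_v}.$$
If Algorithm 1 left $v$ at Step 2, the marginal was at most $Z_v(t,\omega_t)/b_v+2\gamma$. If it made all $b_v$ increments, the marginal afterwards was at most $g_v(t)/b_v+\gamma$. Later increments only decrease the marginal. This proves the first claim.

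For a slot $s$, group the items of $v$ with $\sigma_i\le s$ according to $\lfloor h_v(\sigma_i,s]/B_v\rfloor$. By (P3),
$$\sum_{i:\,\sigma_i\le s}e^{-h_v(\sigma_i,s]/B_v}\le3B_v\sum_{j\ge0}e^{-j}\le10b_v.$$
Hence $\sum_i\mathbb EY_i\le4\gamma nL^2+10e^\kappa\Gamma/q'$. Now use $q'\ge\varepsilon^2/16$ and $\Gamma\le2\,\mathrm{OPT}$. ∎

### C. A Descending-Price Auction

Each item will choose slots over several rounds, while the choices of other items erode its marginals. The following procedure deals with this erosion.

Let $Y\ge0$ be bounded, and put $M_t=\mathbb E[Y\mid\mathcal F_t]$. Let $1/\eta$ and $\ell$ be positive integers, and put $p=\eta^{-2}$. There are $p$ *phases* of $\ell$ *rounds* each.

Round $k$ has causal rewards $X_t^k$ and a causally determined set of *permitted* slots. Rewards vanish outside the permitted slots, and $X_\infty^k=0$. We assume
$$M_t\ge X_t^1\ge X_t^2\ge\dots\ge0. \tag{5}$$

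Start with $Y^{(1)}=Y$. In phase $a$, the price of slot $t$ is $(1-\eta)\mathbb E[Y^{(a)}\mid\mathcal F_t]$. Rewards and prices are each estimated within $\eta^2M_t/2$. A slot *passes* if it is permitted and its estimated reward is at least its estimated price.

The first round of a phase selects the first passing slot. Each later round $k$ selects the first passing slot that is not earlier than the selection of round $k-1$. Denote the selection by $\tau_k$, with $\tau_k=\infty$ if there is none. After the last round $k_a$ of the phase, set
$$Y^{(a+1)}=\big(1-\eta\,\mathbf 1[\tau_{k_a}=\infty]\big)Y^{(a)}+\eta^2Y. \tag{6}$$
Thus prices fall on those weather paths where the item found no slot. Each round can be implemented as one layer, since it forecasts only variables computed from earlier phases.

*Lemma 4.6:* Let $a(k)$ be the phase of round $k$. Suppose that no slot up to a fixed $s\ge0$ is permitted. Then every stopping time $\tau>s$ satisfies
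$$\mathbb E[X_\tau^k\mid\mathcal F_s]\le\mathbb E[Y^{(a(k))}\mid\mathcal F_s].$$
Moreover,
$$\frac1{p\ell}\sum_k\mathbb E\big[Y^{(a(k))}-X^k_{\tau_k}\mid\mathcal F_s\big]\le5\eta M_s .$$

*Proof:* We show by induction on $a$ that $X_t^k\le\mathbb E[Y^{(a)}\mid\mathcal F_t]$ for all rounds $k$ in phase $a$ or later. For $a=1$ this is (5). For the inductive step, take $k>k_a$ and consider two events in $\mathcal F_t$.

Case 1: $\tau_{k_a}\le t$. Then $Y^{(a+1)}\ge Y^{(a)}$ on every continuation, so the bound persists.

Case 2: $\tau_{k_a}>t$. Let $k'$ be the first round of phase $a$ with $\tau_{k'}>t$. Slot $t$ was tested in that round and did not pass. Therefore
$$X_t^k\le X_t^{k'}\le(1-\eta)\mathbb E[Y^{(a)}\mid\mathcal F_t]+\eta^2M_t\le\mathbb E[Y^{(a+1)}\mid\mathcal F_t].$$

This completes the induction, and optional stopping gives the first claim.

For the second claim, a passing slot has reward at least its price minus $\eta^2M_t$. Also $\tau_k\le\tau_{k_a}$ throughout phase $a$. By optional stopping,
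$$\mathbb E[Y^{(a)}-X^k_{\tau_k}\mid\mathcal F_s]\le\mathbb E\big[\eta Y^{(a)}+\eta^2Y+Y^{(a)}\mathbf 1[\tau_{k_a}=\infty]\ \big|\ \mathcal F_s\big].$$
By (6), we have $Y^{(a)}\le2Y$ and
$$Y^{(a)}\mathbf 1[\tau_{k_a}=\infty]=\frac{Y^{(a)}-Y^{(a+1)}}{\eta}+\eta Y.$$
The average of the last expression over the $p$ phases telescopes to at most $Y/(\eta p)+\eta Y=2\eta Y$. The total is at most $(4\eta+\eta^2)M_s\le5\eta M_s$. ∎

### D. Hill-Climbing Activation Scheme

Every item has a *bidder*, which causally selects an admissible set $A_i^k$ in each of $m$ rounds. Put $\delta=(1-\varepsilon)/m$.

---
**Algorithm 2** Hill-Climbing on the Reserve Plan (slot $t$)

1. Compute $\bar y(t)$ and $y(t)$. Set $\bar x(t)=\bar y(t)$.
2. For $k=1,\dots,m$, and for each item $i$ of each sensor $v$, in a fixed order:
   - Let $w^k_{i,t}=w_v^t(\bar x(t))$ if $t$ is open for $i$, and $w^k_{i,t}=0$ otherwise.
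   - If the bidder of $i$ selects $t$ in round $k$, add $\delta$ to $\bar x_v(t)$.
3. Set $x(t)=y(t)+\bar x(t)-\bar y(t)$, and activate sensors by Lemma 4.1.
---

Define $w^0_{i,t}$ in the same way at $\bar y(t)$. Since $\bar x(t)$ only grows, Lemma 4.5 gives
$$\mathbb E[Y_i\mid\mathcal F_t]\ge w^0_{i,t}\ge w^1_{i,t}\ge\dots\ge0. \tag{7}$$
Write $w_i^k(A)=\sum_{t\in A}w^k_{i,t}$. Let $\mathrm{opt}_i^k$ be the supremum of $\mathbb E\,w_i^k(A)$ over causal admissible choices of $A$. A bidder has *regret $\zeta$* if
$$\frac1m\sum_{k=1}^m\big(\mathrm{opt}_i^k-\mathbb E\,w_i^k(A_i^k)\big)\le\zeta\,\mathbb EY_i .$$

*Lemma 4.7:* Suppose $m\ge1/\varepsilon$ and all bidders have regret $\varepsilon/C$. Then $x$ uses share $1$, and $\mathrm{Val}(x)\ge(1-1/e-6\varepsilon)\mathrm{OPT}$.

*Proof:* By (P1), each round uses share $\delta$. Adding the share $\varepsilon$ of $y$ gives $1$.

Let $\bar x^k$ be the plan after round $k$, and put
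$$\Delta_k=(1-\varepsilon)\mathrm{OPT}-\mathrm{Val}(\bar x^k),\qquad r_k=\sum_i\big(\mathrm{opt}_i^k-\mathbb E\,w_i^k(A_i^k)\big)\ge0 .$$
On open slots, $w^k_{i,t}\ge w_v^t(\bar x^k(t))$. Applying (2) to the sets in (P2) therefore gives $\Delta_k\le\sum_i\mathrm{opt}_i^k$.

With $\delta'=1-e^{-\delta}$, the gain of round $k$ is
$$\Delta_{k-1}-\Delta_k=\delta'\sum_i\mathbb E\,w_i^k(A_i^k)\ge\delta'(\Delta_k-r_k).$$
Consequently,
$$\Delta_m\le(1+\delta')^{-m}\mathrm{OPT}+\delta'\sum_kr_k .$$
Since $\ln(1+\delta')\ge\delta-\delta^2$, the coefficient of $\mathrm{OPT}$ is at most $e^{-(1-\varepsilon)^2}\le1/e+\varepsilon$. By the regret bound and Lemma 4.5, the last term is at most $\varepsilon\,\mathrm{OPT}$. Thus $\mathrm{Val}(\bar x)\ge(1-1/e-3\varepsilon)\mathrm{OPT}$.

Finally, $\bar x-x=\bar y-y\ge0$ and $x\ge y$. Marginals are non-increasing, so
$$\mathrm{Val}(\bar x)-\mathrm{Val}(x)\le\mathrm{Val}(\bar y)-\mathrm{Val}(y)\le3\varepsilon\,\mathrm{OPT}$$
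by Lemma 4.4. ∎

*Theorem 4.8:* In the model of Section II with integer capacities and harvests, there is an always feasible policy with expected utility at least $(1-1/e-\varepsilon)\mathrm{OPT}$ and running time $(N/\varepsilon)^{O(\varepsilon^{-6})}$.

*Proof:* Use the items of Lemma 4.3. The bidder of $i$ runs the auction with $Y=Y_i$, $\ell=1$ and $X_t^k=w^k_{i,t}$, permitting the open slots. Condition (5) follows from (7).

By Lemma 4.6, the regret is $5\eta$. Take $1/\eta=\lceil5C/\varepsilon\rceil$. The number of rounds is then $m=\eta^{-2}=O(\varepsilon^{-6})$, and there are $m+1$ layers.

We have $2\gamma\le Y_i\le2\gamma+e^\kappa L\Lambda$, so all ratios of range to tolerance are polynomial in $N/\varepsilon$. Lemmas 4.1, 4.2 and 4.7 give the ratio $1-1/e-7\varepsilon$. Rescale $\varepsilon$. ∎

## V. Extension to Continuous Charging

With real-valued harvests, a small battery does not split into independent quanta, because the time of one activation determines when the next becomes possible. This already happens in the model of [1]. We use items that select several slots.

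### A. Items for General Batteries

*Lemma 5.1:* Every instance has an item system with $K\le8/\varepsilon^2$ and $\kappa=1/\varepsilon$.

*Proof:* Fix a sensor, and let $a^*$ be its schedule under the optimal policy. In both cases below, we retain each activation of $a^*$ with probability $1-\varepsilon$, conditionally on the observations and on $a^*$. By submodularity, this retains at least a $1-\varepsilon$ fraction of the expected utility, as (P2) requires.

Case 1: $B\ge4/\varepsilon$. Put $B'=\lfloor B\rfloor-1\ge3/\varepsilon$ and $Q(t)=B'+\lfloor h(1,t]\rfloor$. Use the items of Lemma 4.3 for the integer battery with capacity $B'$ and harvests $Q(t)-Q(t-1)$. Its interval bounds $c(s,t)=B'+Q(t)-Q(s)$ satisfy
$$c(s,t)\le B+h(s,t]\le c(s,t)+3\le(1+\varepsilon)\,c(s,t).$$
The first inequality gives (P1). The others show that $(1-\varepsilon)a^*$ satisfies (1) for the integer battery. Round it by Lemma 4.1, and assign the oldest quantum to each activation, to get (P2).

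For (P3), an open slot has $Q(t)-Q(\sigma_i)\le B'-1$, so $h(\sigma_i,t]<B$. The count of arriving items is now at most $2B+1\le3B$. Property (P4) is again trivial.

Case 2: $B<4/\varepsilon$. Put $H=B/\varepsilon$, and draw $u$ uniformly from $[0,H)$. Slot $t$ belongs to *block* $\lfloor(h(1,t]+u)/H\rfloor$. It is *usable* if $(h(1,t]+u)\bmod H\ge B$, which has probability $1-\varepsilon$.

Each block is an item, and there are at most $L+1$ of them. A set is admissible if it consists of usable slots of the block and satisfies (1). Its size is at most $B+H\le8/\varepsilon^2$. Restricting $a^*$ to the usable slots proves (P2).

More than $B$ units are harvested between usable slots of different blocks. Suppose that the selections in $[s,t]$ span consecutive subintervals $[s_1,t_1],\dots,[s_j,t_j]$, one for each block that contributes. Their number is at most
$$\sum_{a=1}^j\big(B+h(s_a,t_a]\big)\le B+h(s,t],$$
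which proves (P1).

A block spans less than $H$ units of harvest, and an interval with harvest at most $B$ meets at most two blocks. This proves (P3).

For (P4), consider an interval $[s,t]$. If $t<u_1$, it contains only slots of the admissible tuple $(s_1,\dots,s_j)$. If $t\ge u_1$, replacing each $t_a$ by $s_a$ does not increase the number of selections in it. ∎

### B. Bidding for Several Slots

Fix an item and omit its index, so that $M_t=\mathbb E[Y\mid\mathcal F_t]\ge2\gamma$. Let $A$ be an admissible tuple with last slot $s$, where $s=0$ if $A$ is empty. Define $V^k(A)$ as the optimal expected sum of $w^k$ over causal admissible continuations of $A$, conditionally on $\mathcal F_s$.

By (7), $V^k(A)\le(K-|A|)M_s$. Backward induction gives
$$V^k(A)=\sup_\tau\mathbb E\big[w^k_\tau+V^k(A+\tau)\mid\mathcal F_s\big]. \tag{8}$$
Here $\tau>s$ ranges over stopping times for which $A+\tau$ is admissible. The value $\tau=\infty$ is allowed and earns zero.

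*Lemma 5.2:* Let $\alpha>0$. A number of layers depending only on $\alpha$ and $K$, placed above round $k$, suffices to estimate every $V^k(A)$ with $A\ne\emptyset$. The estimate is available at slot $s=\max A$ and has error at most $\alpha M_s$.

*Proof:* Use downward induction on $|A|$, treating all tuples of the same size in parallel. For $|A|=K$ the value is zero.

Otherwise, run an auxiliary auction that does not alter the plan. Use starting variable $KY$, phase length $\ell=1$ and $\eta\le\alpha/(10K)$. In every round, use the same rewards $w_t^k+V^k(A+t)$, permitting the slots $t>s$ for which $A+t$ is admissible. By induction, these rewards can be estimated to the required tolerance.

Let $\bar Y$ be the average of the variables $Y^{(1)},\dots,Y^{(p)}$ of this auction. Lemma 4.6 and (8) give
$$V^k(A)\le\mathbb E[\bar Y\mid\mathcal F_s]\le V^k(A)+5\eta KM_s .$$
One more layer forecasts $\bar Y$ within $\alpha M_s/2$. ∎

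A bidder may commit to an early slot and then find that its later slots have lost their value. We control this loss by nesting $K$ auctions, so that the earlier choices move in only one direction while the later prices adjust.

Let $p=\eta^{-2}$ and $m=p^K$. Auction $j$ selects the $j$-th slot $\tau_j^k$ in round $k$. Its phases have $p^{K-j}$ rounds. It restarts from the variable $KY$ every $p^{K-j+1}$ rounds. Thus, for $j>1$, one run of auction $j$ coincides with one phase of auction $j-1$.

Write $A_j^k=(\tau_1^k,\dots,\tau_j^k)$. Auction $j$ permits slot $t$ if $t>\tau_{j-1}^k$ and $A_{j-1}^k+t$ is admissible, with $\tau_0^k=0$. The reward of such a slot is
$$X^k_{j,t}=w_t^k+V^{k-1}(A_{j-1}^k+t).$$
The second term is estimated by the layers of Lemma 5.2, inserted after round $k-1$. The bidder selects all finite $\tau_j^k$.

*Lemma 5.3:* This bidder has regret $6\eta K^2$.

*Proof:* We first verify (5) for each run of auction $j$. The rewards are at most $KM_t$. During the run, each earlier auction stays within one phase, so $A_{j-1}^k$ is coordinatewise non-decreasing in $k$.

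By (P4), a slot permitted in round $k+1$ is permitted in round $k$. Likewise, every continuation of $A_{j-1}^{k+1}+t$ is a continuation of $A_{j-1}^k+t$. Together with (7), this gives $X^{k+1}_{j,t}\le X^k_{j,t}$.

Put
$$f_j^k=\mathbb E\,V^k(A_j^k),\qquad \tilde f_j^k=\mathbb E\,V^{k-1}(A_j^k),$$
where a tuple containing $\infty$ has value zero, and $w^k_\infty=0$. Then $f_0^k=\mathrm{opt}^k$ and $f_K^k=\tilde f_K^k=0$.

By (8) and $V^{k-1}\ge V^k$, we have $f_{j-1}^k\le\sup_\tau\mathbb E\,X^k_{j,\tau}$. Applying Lemma 4.6 to each run of auction $j$ gives
$$\frac1m\sum_k\big(f_{j-1}^k-\mathbb E\,w^k_{\tau_j^k}-\tilde f_j^k\big)\le5\eta K\,\mathbb EY. \tag{9}$$

Next, suppose rounds $k-1$ and $k$ lie in the same phase of auction $j$. Then $A_j^{k-1}\le A_j^k$ coordinatewise. By (P4), waiting until $\tau_j^k$ and then continuing optimally from $A_j^k$ is a causal admissible continuation of $A_j^{k-1}$. Hence $\tilde f_j^k\le f_j^{k-1}$.

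The sum of $\tilde f_j^k-f_j^k$ over one phase therefore telescopes to at most $K\,\mathbb EY$. For $j<K$, a phase has at least $p$ rounds, and for $j=K$ the terms vanish. So
$$\frac1m\sum_k\big(\tilde f_j^k-f_j^k\big)\le\eta^2K\,\mathbb EY. \tag{10}$$
Add (9) and (10), and sum over $j=1,\dots,K$. The values $f_j^k$ telescope to $\mathrm{opt}^k$, which proves the claim. ∎

*Theorem 5.4:* Fix $\varepsilon>0$. In the model of Section II, with arbitrary real capacities $B_v\ge1$ and non-negative harvests, there is an always feasible policy with expected utility at least
$$(1-1/e-\varepsilon)\,\mathrm{OPT}.$$
Its running time is polynomial in $n$, $L$, $|W|$ and $\Lambda$. For a fixed utility function, it is polynomial in $n$, $L$ and $|W|$.

*Proof:* Run Algorithm 2 with the items of Lemma 5.1 and the bidders of Lemma 5.3, taking $1/\eta=\lceil6K^2C/\varepsilon\rceil$. Lemma 4.7 applies.

The number of layers depends only on $\varepsilon$. Each layer handles $N^{O(K)}$ tuples. Every tolerance is at least $\gamma$ times a positive constant depending only on $\varepsilon$, and every range is polynomial in $N$. Lemmas 4.1 and 4.2 now give polynomial time and the ratio $1-1/e-7\varepsilon$. Rescale $\varepsilon$. ∎

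## VI. Related Work

Kar, Krishnamurthy and Jaggi [2] analyzed threshold policies under random recharging, with a $3/4$ guarantee when all sensors cover the same area. For identical coverage and partial recharging, threshold policies are asymptotically optimal as the batteries grow [3]. Tang et al. [1] allowed general submodular utilities under deterministic, homogeneous charging. One period of their problem is an instance of submodular welfare, for which Vondrák's continuous greedy method gives $1-1/e$ [4]. The outer loop of Algorithm 2 and the recurrence in Lemma 4.7 follow that method. Papadigenopoulos and Caramanis [6] obtained $1-1/e$ asymptotically for heterogeneous but deterministic recharge delays.

Approximation of the optimal online policy was studied for matching by Papadimitriou et al. [10]. With independent arrivals, ratios above $1-1/e$ are known for matching [11], and Sun, Tang and Wang [12] obtained $1/2+\Omega(1)$ for submodular valuations. For Markov arrivals, Jiang [7] obtained $1/(1+k)$ in network revenue management, where a product uses at most $k$ resources. That setting also covers complementary resources and customer choice, which ours does not.

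Our backward computation of prices is modeled on those of Jiang and of Ma et al. [8]. Thresholds based on expected future reward also appear in Truong and Wang [9]. Those works use prices to define the final policy. We use them to construct a reserve plan whose residual marginals have the bound of Lemma 4.5.

Martingale upper bounds for optimal stopping are due to Rogers [15] and to Haugh and Kogan [16]. Chen and Goldberg [13] showed that a bounded depth of nested simulation suffices for optimal stopping. Their error is additive, or relative under a moment condition. Our update (6) is inspired by their iteration, and adapts it to rewards that decrease between rounds. Cetin, Chen and Goldberg [14] treat packing under general correlations, with additive error $\varepsilon L$ for normalized instances with sparse columns. Our weather model is narrower than theirs, but our guarantee is multiplicative and allows arbitrary submodular interactions. Recursive sampling of the kind in Lemma 4.2 is used in [13], [14] and, earlier, in [17].

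## VII. Conclusion

Under observed Markov weather, heterogeneous batteries, partial recharging and random harvests leave the approximation threshold of submodular coverage scheduling at $1-1/e$.

Several questions remain. One is whether the running time can be made polynomial in $1/\varepsilon$. Another is whether hidden weather states, or a separate Markov state for every sensor, can be handled in polynomial time. Our model also excludes event-driven discharge and recharge times drawn afresh from an arbitrary distribution at each activation, both of which are discussed in [1].

## Appendix

*Proof of Lemma 4.2:* Enlarge $P$, if necessary, to exceed an absolute constant. Form every estimate by averaging $P^5$ independent samples. For the one-sided estimates in Algorithm 1, use tolerance $\gamma/2$ and shift the average by $\gamma/2$.

*Correct means.* A variable $X$ computed by the layers below $r$ depends only on the observations and on the random bits of those layers. The bits of the other layers affect neither. Continuing the lower layers from their current states, with sampled observations and fresh bits, therefore samples $X$ from its law given $\mathcal F_t$.

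*Running time.* The price table has $nL|W|$ entries. Each is obtained from direct simulations of Algorithm 1, which use entries already stored. Preprocessing thus takes time $P^{O(1)}$.

Let $T_r$ bound the time for a complete run of the lowest $r$ layers. Layer $r$ makes at most $LP$ estimates, each using at most $P^5$ continuations of the lower layers. Hence $T_r\le P^{O(1)}(T_{r-1}+1)$, and $T_d=P^{O(d)}$.

*Accuracy.* Define the idealized scheme by replacing any sample average that misses its tolerance with its exact mean. This is done by backward induction on slots for the price table, and then by induction on layers, so that each mean refers to the idealized lower layers. The idealized scheme is still causal. Its bottom layer still uses only $o_t$, the table and fresh bits to compute $\bar y(t)$, $c(t)$ and $g(t)$.

By Hoeffding's inequality, a given average is replaced with probability at most $2e^{-2P^3}$. Couple the actual and idealized schemes by using the same randomness. They agree unless a replacement occurs, either in preprocessing or at some depth of the recursion. This has probability at most $P^{O(d)}e^{-2P^3}$.

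The total utility is at most $nL\Lambda\le P^3$. Since $d\le P$, the two expected utilities differ by at most $1/P\le\varepsilon$. ∎
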